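# A Quartic Law for Differential Privacy in the Augmented Shuffle Model with Trusted Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the augmented shuffle model of DP (Differential Privacy), a shuffler adds dummy data, so that privacy survives collusion between the data collector and users. Known protocols with this robustness do with $n$ users what the local model does with about $n^2$ users. We determine how large the saving can be, and the exponent turns out to be four.

We first give a protocol in which users send their raw inputs and the shuffler only adds dummies. It solves a task for which every non-interactive local protocol needs $n^{4-\gamma}$ users, for any fixed $\gamma>0$. We then show that $O(n^4\log d)$ local users can simulate every robust one-round protocol on a domain of size $d$. This bound also covers arbitrary programs on trusted processors that stay private under $O(n^2)$ replays. For estimation tasks on such processors, we show that the exact exponent is three.

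## 1 Introduction

DP [8] can be provided under several trust assumptions. In the central model, a trusted collector sees all raw data. In the local model [14], each user randomizes her own input, which requires many more users. The shuffle model [5] lies between the two: a shuffler hides who sent which message. Its privacy rests on noise supplied by users, and therefore weakens when users collude with the collector.

The *augmented shuffle model* [15, 19] moves the noise to the shuffler, which samples messages and adds dummies. Murakami, Sei, and Eriguchi [16] run this shuffler in a TEE (Trusted Execution Environment) and protect it against side channels. They obtain accurate one-round frequency estimation whose privacy is unaffected by collusion, and they propose other tasks as future work.

**Power of the Model.** For frequency estimation, the saving is quadratic. The privacy error is about $1/n$ with a shuffler and about $1/\sqrt N$ with $N$ local users. The saving is also quadratic for selection, parity learning, and hypothesis testing [6]. To our knowledge, no collusion-robust protocol does better, apart from factors logarithmic in the domain size [1]. This leads to the following question: *over all statistical tasks, how many local users are $n$ users of the augmented shuffle model worth?*

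**Replays.** The same question arises for the TEE itself. A server that can roll back an enclave [13] can process a victim's message repeatedly, each time with different fake users. Robust augmented shuffle protocols withstand this attack if their coins stay fixed across runs. A general TEE program might withstand it while achieving more.

### 1.1 Our Approaches

Our protocol starts from the LNF (Local-Noise-Free) protocol [15, 16], which adds a random number of dummies to each item. We let the shuffler add further dummies, called *flags*, that encode a differentially private function of *its own dummy counts*. The flags are independent of the data. Nevertheless, they let the collector take a measurement in a direction that depends on the noisy histogram. A non-interactive local protocol must choose its measurements in advance, and we show that it cannot imitate this.

**Our Contributions.** Let $n$ be the number of users and $d$ the domain size.

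- **Quartic advantage.** For every $\gamma>0$, an LNF protocol with flags solves a task that requires $n^{4-\gamma}$ local users. The domain size and the number of dummies are polynomial in $n$ (Corollary 1).
- **Optimality.** $O(n^4\log d)$ local users can simulate, in total variation distance, any protocol that is private under $O(n^2)$ replays (Theorem 5). This includes all robust augmented shuffle protocols, with any number of messages.
- **Cubic law for estimation.** For estimation in any metric, $O(n^3\log d)$ local users suffice (Theorem 6). For TEE programs private under polynomially many replays, this is tight within a factor $O(\log n)$ (Theorem 7).

All proofs are in Appendix A.

**Technical Novelty.** The main new ideas are the flags and the lower bound they enable. Our task has two tests. A local protocol can pass the second only if part of its output is a sparse edit of one of polynomially many vectors chosen in advance. It can then pass the first only by predicting individual points of the input distribution, each of mass about $1/n^2$. This costs about $n^4$ users.

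**Comparison with Other Models.** We compare one round with one round, so all local protocols here are non-interactive. Our separation uses a shuffler that knows its dummies, and we do not claim it for the pure shuffle model. The results concern asymptotic sample complexity. The separating tasks are artificial, and neither our simulation nor the program of Theorem 7 is time-efficient.

## 2 Related Work

**Shuffle Model.** Cheu et al. [5] relate single-message protocols to local ones. Balcer et al. [2] define robust shuffle privacy and connect it to pan-privacy. Cheu and Ullman [6] prove lower bounds that are roughly the square roots of the local ones, and our simulation uses a hybrid argument like theirs. Balcer and Cheu [1] give a task whose sample complexity is independent of $d$ in the shuffle model but not in the local model. Any simulation must therefore depend on $d$.

Correlated dummies appear in Ghazi et al. [10], where they reduce the error of counting. Without collusion, shuffling can securely compute every function [4], so robustness is essential to our upper bounds.

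**Trusted Processors.** Jin et al. [13] study rollback attacks on DP systems and prevent them with a trusted state-continuity module. The oracle available to a replaying server is the *residual function* of Halevi, Lindell, and Pinkas [11].

**Proof Techniques.** Our lower bounds use the one-bit reduction for local protocols [3, 14], a list-size argument of the kind used for direct product codes [12], set designs [17], and the information method of [7]. Our upper bounds use a minimax and sampling argument in the style of the dense model theorem [18], local factorization mechanisms [9], Maurey's sampling method, and minimum distance estimation [20].

## 3 Preliminaries

### 3.1 Basic Notations

Let $[a]=\{1,\dots,a\}$. Inputs lie in a finite domain $X$ of size $d\ge2$, and $x^\circ\in X$ is a fixed reference item. For a function $\psi$ and a distribution $P$ on $X$, let $\psi(P)=\mathbb E_{x\sim P}\psi(x)$. We denote total variation distance by $\mathrm{TV}$.

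A *task* is a family of distributions $P$ on $X$, each with a set $A_P$ of acceptable outputs. A protocol *solves it with probability $p$* if, for every $P$ in the family, its output on i.i.d. inputs from $P$ lies in $A_P$ with probability at least $p$. Privacy is always required for worst-case inputs.

We fix $\varepsilon\in(0,1]$. Asymptotic notation may hide dependence on $\varepsilon$ and on the constant $\gamma$.

### 3.2 DP (Differential Privacy)

**Definition 1 (LDP).** A randomized map $\mathcal R$ on $X$ provides *$(\varepsilon,\delta)$-LDP* if $\Pr[\mathcal R(x)\in O]\le e^\varepsilon\Pr[\mathcal R(x')\in O]+\delta$ for all $x,x'$ and all events $O$.

In a *local protocol*, public coins are drawn, each user sends one report through an $(\varepsilon,0)$-LDP map, and the collector processes the reports. The map may depend on the coins and on the user's index.

We use two composition results [8]. First, privacy parameters add under adaptive composition. Second, the adaptive composition of $j$ mechanisms that each provide $(\varepsilon_0,0)$-DP provides $(\varepsilon',\delta')$-DP for every $\delta'>0$, where
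$$\varepsilon'=\varepsilon_0\sqrt{2j\ln(1/\delta')}+j\varepsilon_0(e^{\varepsilon_0}-1).\tag{1}$$

### 3.3 Augmented Shuffle DP Protocols

After public coins are drawn, each user independently encodes her input as a multiset of messages. The shuffler may discard messages independently at random. It adds a multiset of dummies, drawn independently of the users' messages given the coins. The collector sees the union and computes an output.

**Definition 2 (Robustness).** Such a protocol is *$(\varepsilon,\delta)$-robust* if, for every user $i$, the following pair provides $(\varepsilon,\delta)$-LDP for her input: the public coins, and the union of the dummies with her retained messages.

Without sampling, this is the DP part of the robustness against collusion in [16], because colluders can subtract their messages. With sampling, it also covers colluders who stay silent.

### 3.4 Trusted Processors under Replays

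We describe a one-round protocol by its *table*, a random function $F:X^n\to Y$ that records its output on each database. All coins, whether persistent or drawn afresh for each database, are part of $F$. Let $F_i(x,u)$ be the output when user $i$ holds $x$ and the others hold $u\in X^{n-1}$. Let $F(P)$ be the law of the output on i.i.d. inputs from $P$.

**Definition 3 (DP under replays).** $F$ provides *$(\varepsilon,\delta)$-DP under $T$ replays* if, for every $i$ and every adversary that makes at most $T$ adaptive queries to $F_i(x,\cdot)$, the adversary's output provides $(\varepsilon,\delta)$-LDP for $x$.

This adversary sees only outputs. Our upper bounds therefore also apply when memory and instruction traces must be protected, as in [16].

**Lemma 1.** *An $(\varepsilon,\delta)$-robust augmented shuffle protocol has a table that provides $(\varepsilon,\delta)$-DP under any number of replays.*

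## 4 A Quartic Advantage

We first define our task (Section 4.1). We then present our protocol (Section 4.2) and the lower bound for local protocols (Section 4.3).

### 4.1 Our Task

**Parameters.** Fix $\gamma\in(0,1)$ and let $n$ be large. Set
$$q=\lfloor n^{1-\gamma}\rfloor,\quad k=nq,\quad \ell=\lceil q/\ln n\rceil,\quad m=\lceil n\ln^3n\rceil,\quad\theta=n/\ln^2n,$$
$$s=\lceil5/\gamma\rceil,\quad D=n^{4s},\quad\lambda=n^{-2},\quad K=4D/\lambda^4,\quad R=K^2k,\quad\eta=\lambda^2/(2DR).$$
The quantities $D$, $K$, $R$, and $1/\eta$ are polynomial in $n$.

For functions on a finite set $Z$, inner products and norms are taken under the uniform distribution.

**Lemma 2.** *There exist a label set $Z$ of size polynomial in $n$, functions $w_{r,\kappa}:Z\to\{\pm1\}$ for $r\in[R]$ and $\kappa\in\{\pm1\}^\ell$, and $\ell$-element sets $B_{a,r}\subseteq[k]$ for $a\in[n]$ and $r\in[R]$, such that:*

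- *(P1) Each $w_{r,\kappa}$ has mean zero. Any two with different indices have inner product at most $\eta$ in absolute value.*
- *(P2) For each $r$, the sets $B_{1,r},\dots,B_{n,r}$ are disjoint.*
- *(P3) For each $a$ and each $J\subseteq[k]$ with $|J|\ge m$, fewer than $k$ of the sets $B_{a,1},\dots,B_{a,R}$ are disjoint from $J$.*

For $y\in\{\pm1\}^k$, let $w^y_{a,r}=w_{r,\kappa}$, where the *key* $\kappa=y|_{B_{a,r}}$ is the restriction of $y$ to $B_{a,r}$.

**Instances.** The domain $X$ is the disjoint union of $[k]\times\{\pm1\}$ and $[n]\times Z$. We call $a\in[n]$ a *bucket*. An instance $t$ has $2k$ coordinates: signs $\Delta_j$ for $j\in[k]$, and labels $z_{a,j}\in Z$ for $a\in[n]$ and $j\in[q]$. A sample from $P_t$ picks one coordinate uniformly and returns the item $(j,\Delta_j)$ or $(a,z_{a,j})$. A *random instance* has independent uniform coordinates.

**Outputs.** An output is a pair $(y,b)\in\{\pm1\}^k\times\{\pm1\}^{n\times R}$. It defines the functions
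$$\varphi_a=R^{-1/2}\sum_{r=1}^R b_{a,r}\,w^y_{a,r}\qquad(a\in[n]).$$
By (P1), $\varphi_a$ has mean zero and $\|\varphi_a\|^2\le1+R\eta\le2$. The output is *acceptable* if it passes two tests:
$$S_1=\sum_{j=1}^k y_j\Delta_j\ge\theta,\qquad S_2=\sum_{a=1}^n\sum_{j=1}^q\varphi_a(z_{a,j})\ge\theta.$$
Both scores depend on $t$ only through $P_t$. Each test asks for a weak predictor of the data. They are coupled because the first predictor selects the features available to the second.

### 4.2 LNF with Flags

**Algorithm.** Let $\nu=\lceil\ln^3n\rceil$ and $\alpha=\varepsilon/(20\sqrt R\ln n)$. The dummy-count distribution $\mathcal D$ gives each $v\in\{0,\dots,2\nu-1\}$ probability proportional to $\exp(-\frac\varepsilon4|v-\nu+\frac12|)$.

For $c\in\mathbb Z^X$, define $\mathrm{sg}(c)\in\{\pm1\}^k$ by setting $\mathrm{sg}(c)_j=+1$ if and only if $c_{(j,+1)}\ge\nu$. Define
$$\chi_{a,r}(c)=\prod_{z\in Z}\big(w^{\mathrm{sg}(c)}_{a,r}(z)\big)^{c_{(a,z)}}\in\{\pm1\}.$$

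> **Algorithm 1: LNF with flags.**
> 1. Each user sends her input unchanged.
> 2. For each $x\in X$, the shuffler independently draws $\xi_x\sim\mathcal D$ and adds $\xi_x$ copies of $x$.
> 3. For each $(a,r)$, it independently draws $f_{a,r}\in\{\pm1\}$ with mean $\alpha\chi_{a,r}(\xi)$ and adds the dummy message $(\mathsf{flag},a,r,f_{a,r})$. It then shuffles all messages.
> 4. The collector computes the histogram $c$ of the received items of $X$. It outputs $y=\mathrm{sg}(c)$ and $b_{a,r}=f_{a,r}\,\chi_{a,r}(c)$.

**Privacy and Robustness.** Changing one dummy count affects at most $R$ flags, and each flag has bias about $1/\sqrt R$. This gives:

**Theorem 1.** *For large $n$, Algorithm 1 is $(\varepsilon,n^{-\ln n})$-robust.*

**Accuracy.** The vector $y$ differs from $\mathrm{sg}(\xi)$ in at most $n$ places, so the two give the same key for most $(a,r)$. For those pairs, the dummies cancel in the product $\chi_{a,r}(\xi)\chi_{a,r}(c)$, which leaves a measurement of the real labels.

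**Theorem 2.** *On a random instance, the output of Algorithm 1 is acceptable with probability $1-o(1)$.*

### 4.3 Lower Bound for Local Protocols

**Theorem 3.** *On a random instance, any local protocol with $N\le n^{4-3\gamma}$ users gives an acceptable output with probability $o(1)$.*

Let the task consist of the instances on which Algorithm 1 succeeds with probability at least $0.99$. By Theorem 2 and Markov's inequality, these form a $1-o(1)$ fraction of all instances. Rescaling $\gamma$ yields our main result:

**Corollary 1 (Quartic advantage).** *For every $\gamma\in(0,1)$ and all large $n$, there is a task on a domain of size polynomial in $n$ such that:*

- *An $(\varepsilon,n^{-\ln n})$-robust augmented shuffle protocol with $n$ users solves it with probability $0.99$. Each user sends only her input, and the number of dummies is polynomial in $n$.*
- *Every local protocol that solves it with probability $0.01$ has more than $n^{4-\gamma}$ users.*

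## 5 Optimality of the Exponent

We now show that no robust protocol has a larger exponent, and neither does any TEE program that tolerates $O(n^2)$ replays.

**Reweighting.** Let $\mathcal A$ be a nonempty finite family of events in $Y$. Let $V_{i,x}$ be the random vector with entries $\mathbf 1[F_i(x,u)\in A]$, indexed by $(u,A)\in X^{n-1}\times\mathcal A$, and let $V_i=V_{i,x^\circ}$. Changing $x^\circ$ to $x$ can be imitated, for all entries at once, by a bounded reweighting:

**Lemma 3.** *If $F$ provides $(\varepsilon,\delta)$-DP under $T$ replays, there are functions $g_{i,x}$ with values in $[-1,1]$ such that*
$$\big\|\mathbb EV_{i,x}-\mathbb EV_i-(e^\varepsilon-1)\,\mathbb E[g_{i,x}(V_i)V_i]\big\|_\infty\le 2/\sqrt T+2\delta.$$

**Algorithm.** A local user with input $x$ draws $i\in[n]$ uniformly and draws a fresh copy $V$ of $V_i$. She sends $(i,V,\sigma)$, where $\sigma\in\{\pm1\}$ has mean $\frac{e^\varepsilon-1}{e^\varepsilon+1}g_{i,x}(V)$. Only $\sigma$ depends on $x$, and its probabilities lie in $[\frac1{e^\varepsilon+1},\frac{e^\varepsilon}{e^\varepsilon+1}]$. The report thus provides $(\varepsilon,0)$-LDP. The collector searches for a distribution $Q$ consistent with the reports.

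**Theorem 4.** *Let $\beta\in(0,1)$. Let $F$ provide $(\varepsilon,\delta)$-DP under $T\ge(16n/\beta)^2$ replays, with $\delta\le\beta/(16n)$. There is a local protocol with*
$$N=\big\lceil512\,n^2\beta^{-2}\ln(2d^{2n}|\mathcal A|/\beta)\big\rceil$$
*users that, for every $P$, outputs with probability at least $1-\beta$ a distribution $Q$ satisfying $|F(P)(A)-F(Q)(A)|\le\beta$ for all $A\in\mathcal A$.*

A suitable choice of $\mathcal A$ controls the entire output distribution:

**Theorem 5 (Quartic simulation).** *Under the assumptions of Theorem 4, there is a local protocol with $O(n^4\beta^{-4}\log d)$ users whose output law is within $6\beta$ of $F(P)$ in total variation distance, for every $P$.*

By Lemma 1 and Corollary 1, the exponent four is exact for the augmented shuffle model.

**Remark.** The number of replays cannot be lowered to $n^{2-\gamma}$. Let the TEE run a central $(1,0)$-DP algorithm on a fresh random subset of $n_0=\lfloor n^{\gamma/3}\rfloor$ users. By amplification through sampling, each run provides $(2n_0/n,0)$-DP. By (1), $n^{2-\gamma}$ runs provide $(\varepsilon,n^{-2})$-DP for large $n$. Such a program learns parities on $\Theta(n_0)$ bits, which requires $2^{\Omega(n_0)}$ local users [14].

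## 6 A Cubic Law for Estimation

In an *estimation task with radius $\rho\ge0$*, the output space is a metric space and $A_P$ is the closed ball of radius $\rho$ around a parameter $\vartheta(P)$. Testing and identification are the case $\rho=0$.

**Theorem 6.** *Let $F$ satisfy the assumptions of Theorem 4 with $\beta=0.05$. If $F$ solves an estimation task with radius $\rho$ and probability $0.9$, then a local protocol with $O(n^3\log d)$ users solves it with radius $5\rho$ and probability $0.8$.*

**Theorem 7.** *There is a constant $c_0>0$ such that the following holds for large $n$. Let $T\ge1$ and $\delta\in(0,1)$ satisfy $H:=\ln(4Tn^3/\delta)\le c_0n$, and let $d\ge T^2n^{10}$. There is an identification task on a domain of size $d$ such that:*

- *A table with $n$ users that provides $(\varepsilon,\delta)$-DP under $T$ replays solves it with probability $0.9$.*
- *Every local protocol that solves it with probability $0.8$ has $\Omega(n^3\log d/H)$ users.*

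When $T$ and $1/\delta$ are polynomial in $n$, we have $H=O(\log n)$, so the two bounds match within that factor.

## 7 Conclusion

We showed that a shuffler that only adds data-independent dummies can make $n$ users worth nearly $n^4$ local users. We also showed that no trusted processor tolerating $O(n^2)$ replays has a larger exponent. For estimation tasks under polynomially many replays, the exponent is three. For estimation in the augmented shuffle model itself, we only place the exponent between two and three, and its exact value remains open.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Draw the public coins, the dummies, and the collector's coins. Independently for each pair $(j,x)$, draw the retained messages of user $j$ on input $x$. Let $F$ map each database to the resulting output. The whole function $F_i(x,\cdot)$ is a randomized post-processing of the pair in Definition 2. ∎

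### A.2 Proof of Lemma 2

Choose $R2^\ell$ independent uniform sign functions on a set $Z_0$ of size $\lceil4\eta^{-2}\ln(R2^{\ell+1})\rceil$. By Hoeffding's inequality, a given pair violates the inner product bound with probability at most $2(R2^{\ell+1})^{-2}$. Hence some choice has no violation. Put $Z=Z_0\times\{\pm1\}$ and extend each function by $w(z,\sigma)=\sigma w(z)$. This preserves inner products and makes all means zero, giving (P1).

Independently for each $r$, choose $n$ disjoint $\ell$-subsets of $[k]$ uniformly at random. This is possible because $n\ell\le k$, and it gives (P2).

Fix $a$ and $J$ with $|J|\ge m$. Each $B_{a,r}$ misses $J$ with probability at most $e^{-m\ell/k}\le n^{-\ln n}$. Thus $k$ or more of them miss $J$ with probability at most $(Rn^{-\ln n})^k\le4^{-k}$. A union bound over at most $n2^k$ pairs $(a,J)$ gives (P3). ∎

### A.3 Proof of Theorem 1

Let $\delta=n^{-\ln n}$, and let $e_x$ be the indicator vector of $x$. The view in Definition 2 is $(c,f)$ with $c=\xi+e_x$. We treat it as an adaptive composition of two mechanisms with input $x$.

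The first mechanism releases $c$. For $x\ne x'$, its likelihood ratio under $x$ and $x'$ is at most $e^{\varepsilon/2}$ unless $\xi_x=2\nu-1$ or $\xi_{x'}=0$. This exception has probability at most $2e^{-\varepsilon(\nu-1)/4}\le\delta/2$.

Given $c$, the second mechanism releases independent signs with means $\alpha\chi_{a,r}(c-e_x)$. The vectors $\chi(c-e_x)$ and $\chi(c)$ differ in at most $R$ entries:

- If $x=(a,z)$, only the entries of bucket $a$ can change.
- If $x=(j,\pm1)$, only entries with $j\in B_{a,r}$ can change. By (P2), there are at most $R$ of these.

The means under $x$ and $x'$ therefore differ in at most $2R$ entries. Each such entry has privacy parameter $\ln\frac{1+\alpha}{1-\alpha}\le3\alpha$. By (1) with $j=2R$ and $\delta'=\delta/2$, their total is $(0.3+o(1))\varepsilon\le\varepsilon/2$. Adding the two guarantees proves the theorem. ∎

### A.4 Proof of Theorem 2

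Each user picks one of the $2k$ coordinates of $t$. The picks, $t$, and $\xi$ are independent.

**First test.** About $n/2$ users pick a sign coordinate, and the expected number of colliding pairs is at most $n^2/k=o(n)$. So with probability $1-o(1)$, at least $n/3$ distinct sign coordinates are picked.

Given the picks, the terms $y_j\Delta_j$ are independent. An unpicked term has mean zero. Since $\Pr_{v\sim\mathcal D}[v\ge\nu]=1/2$, a picked term has mean at least
$$\Pr_{v\sim\mathcal D}[v=\nu-1]\ge(1-e^{-\varepsilon/4})/2\ge\varepsilon/10.$$
Thus $S_1$ has mean at least $\varepsilon n/30$ and variance at most $k=o(n^2)$. By Chebyshev's inequality, $S_1\ge\theta$ with probability $1-o(1)$.

**Second test.** Let $n_a$ be the number of users who pick a label in bucket $a$, and let $I_a\subseteq[q]$ be the set of coordinates they pick. Then $\mathbb E\sum_an_a^2=O(n)$. The number of buckets with $n_a=1$ has mean $\frac n2(1-\frac1{2n})^{n-1}\ge n/4$, and each pick changes it by at most two. By McDiarmid's inequality, it is at least $n/5$ with probability $1-o(1)$.

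Given the picks, the unpicked labels are independent of the output. Their contribution to $S_2$ has mean zero and variance at most $2k=o(\theta^2)$.

For the picked labels, condition on everything except the coins of the flags. Their contribution has variance at most $\sum_an_a^2$ and mean $\alpha\sqrt R\,W$, where
$$W=\frac1R\sum_{a,r}\chi_{a,r}(\xi)\chi_{a,r}(c)\sum_{j\in I_a}w^y_{a,r}(z_{a,j}).$$

Let $g=\mathrm{sg}(\xi)$, and let $\pi_{a,r}$ be the product of $w^g_{a,r}(z)$ over the labels $z$ of the $n_a$ users in bucket $a$. Define
$$U_a=\frac1R\sum_r\pi_{a,r}\sum_{j\in I_a}w^g_{a,r}(z_{a,j}).$$
If $y$ and $g$ agree on $B_{a,r}$, then $w^y_{a,r}=w^g_{a,r}$ and $\chi_{a,r}(\xi)\chi_{a,r}(c)=\pi_{a,r}$. They can disagree only if some user picks a sign coordinate in $B_{a,r}$. Given all the $n_a$, this has probability at most $n\ell/k\le2/\ln n$. Hence
$$\mathbb E\Big|W-\sum_aU_a\Big|\le4n/\ln n.$$

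Given the picks and $g$, the $U_a$ are independent and $|U_a|\le n_a$. If $n_a=1$, then $U_a=1$. In general, each term $\pi_{a,r}w^g_{a,r}(z_{a,j})$ is a possibly empty product of independent mean-zero signs, so $\mathbb EU_a\ge0$. By Chebyshev's and Markov's inequalities, $W\ge n/6$ with probability $1-o(1)$.

Consequently, with probability $1-o(1)$,
$$S_2\ge\frac{\varepsilon n}{120\ln n}-\theta\ge\theta.\qquad∎$$

### A.5 Proof of Theorem 3

**Step 1: One-bit reports.** Replace a user with randomizer $\mathcal R$ by $\lceil\ln^2n\rceil$ fresh users. Each is given her own public sample $o\sim\mathcal R(x^\circ)$ and accepts it with probability
$$\frac1{2e}\cdot\frac{d\mathcal R(x)}{d\mathcal R(x^\circ)}(o)\in\Big[\frac1{2e^2},\frac12\Big].$$
The overall acceptance probability is $1/(2e)$, and the first accepted sample has the law of the original report. With probability $1-o(1)$, every group contains an accepted sample.

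Fix the public coins and the collector's coins so as to maximize the success probability on a random instance. We are left with fixed functions $p_1,\dots,p_{N'}:X\to[\frac1{2e^2},\frac12]$, where
$$N'/k^2\le n^{-0.9\gamma},\qquad N'+1\le n^4.$$
Given $t$, the reports $\sigma_u\in\{0,1\}$ are independent with means $p_u(P_t)$. The output $(y,b)$ is a function of $\sigma$.

**Step 2: Removing one coordinate.** Fix a coordinate $i$ of $t$, and let $t_{-i}$ denote the others. Write
$$p_u(P_t)=\bar p_u+h_u(t_i)/(2k),$$
where $\bar p_u$ is the average over $t_i$. Here $h_u(t_i)$ is the value of $p_u$ on the item of coordinate $i$, minus a constant, and $|h_u|\le1$.

Let $\mathbb E_i$ denote expectation when the reports are instead drawn with means $\bar p_u$. Under this law, $t_i$ is uniform and independent of $(\sigma,t_{-i})$. The likelihood ratio of the true law to this one is
$$L(t_i)=\prod_{u=1}^{N'}\Big(1+\frac{\zeta_uh_u(t_i)}{2k}\Big),\qquad\zeta_u=\frac{\sigma_u-\bar p_u}{\bar p_u(1-\bar p_u)}.\tag{2}$$
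The $\zeta_u$ are bounded by a constant. Under $\mathbb E_i$ and given $t$, they are independent with mean zero.

Under either law and given $t$, $\ln L$ is a sum of $N'$ independent terms, each of size $O(1/k)$ and mean $O(1/k^2)$. By Hoeffding's inequality, $|\ln L|\le n^{-\gamma/3}$ except with probability $n^{-\omega(1)}$.

Put $\tau=2n^{-\gamma/3}$. For any polynomially bounded function $\Phi$ of $(t,\sigma)$, we have $\mathbb E\Phi-\mathbb E_i\Phi=\mathbb E_i[(L-1)\Phi]=\mathbb E[(1-1/L)\Phi]$. Therefore
$$|\mathbb E\Phi-\mathbb E_i\Phi|\le\tau\min\{\mathbb E|\Phi|,\mathbb E_i|\Phi|\}+n^{-\omega(1)}.\tag{3}$$

**Step 3: Lists and centers.** Let $\mathcal V_a$ be the span of all products of at most $s$ of the functions $z\mapsto p_u(a,z)$, including the empty product. Its dimension is at most $(N'+1)^s\le D$. Let $\Pi_a$ be the orthogonal projection onto $\mathcal V_a$, and define the list
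$$\Lambda_a=\{(r,\kappa):\|\Pi_aw_{r,\kappa}\|>\lambda/\sqrt R\}.$$
By (P1), the Gram matrix of the listed functions has norm at most $1+\eta|\Lambda_a|$. Hence
$$|\Lambda_a|\,\lambda^2/R\le\sum_{(r,\kappa)\in\Lambda_a}\|\Pi_aw_{r,\kappa}\|^2\le D(1+\eta|\Lambda_a|),$$
which gives $|\Lambda_a|\le2DR/\lambda^2$.

Let $E_a(y)=\Lambda_a\cap\{(r,y|_{B_{a,r}}):r\in[R]\}$. Call $y$ *listed at $a$* if $|E_a(y)|\ge\lambda^2R$, and *listed* if this holds for some $a$.

Among the vectors listed at $a$, choose a maximal set of *centers* with pairwise Hamming distance at least $m$. By (P3), the sets $E_a$ of two centers share fewer than $k$ elements. If there were $K$ centers, their sets would cover at least
$$K\lambda^2R-K^2k/2=4DR/\lambda^2-R/2>|\Lambda_a|$$
elements of $\Lambda_a$, which is impossible.

Every listed vector is therefore within distance $m$ of one of at most $nK$ centers. These centers depend only on the functions $p_u$, and not on $t$.

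**Step 4: Listed outputs fail the first test.** If $y$ is listed, write $y=y^*+v$, where $y^*$ is a nearest center. Otherwise put $v=0$. Then $v$ is a function of $\sigma$ with at most $m$ nonzero entries, each equal to $\pm2$.

By Hoeffding's inequality, some center satisfies $\sum_jy^*_j\Delta_j\ge\theta/2$ with probability at most $nKe^{-\theta^2/(8k)}=o(1)$.

Let $M=\sum_jv_j\Delta_j$ and $M_{-j}=M-v_j\Delta_j$. When the coordinate $\Delta_j$ is removed as in Step 2, $M_{-j}v_j\Delta_j$ has mean zero. By (3), its true mean is at most $2\tau m\,\mathbb E|v_j|+n^{-\omega(1)}$. Summing over $j$,
$$\mathbb EM^2=\sum_j\mathbb Ev_j^2+\sum_j\mathbb E[M_{-j}v_j\Delta_j]\le4m+4\tau m^2+o(1)=o(\theta^2).$$
Thus $\Pr[y\text{ is listed and }S_1\ge\theta]=o(1)$.

**Step 5: Unlisted outputs fail the second test.** Suppose $y$ is unlisted. By (P1), the terms of $\varphi_a$ indexed by $E_a(y)$ have a sum of norm at most $\sqrt2\lambda$. Each other term has a projection of norm at most $\lambda/R$. Hence $\|\Pi_a\varphi_a\|\le3\lambda$.

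Redefine all $\varphi_a$ to be zero when $y$ is listed, and let $S$ be the resulting second score. Fix a label coordinate $i$ in bucket $a$, and put $S_{-i}=S-\varphi_a(t_i)$. Since $\|\varphi_a\|^2\le2$, (3) gives $\mathbb E\varphi_a(t_i)^2\le3$. This holds for all $k$ label coordinates, so $\mathbb ES_{-i}^2\le3k^2$. Applying (3) again gives $\mathbb E_iS_{-i}^2\le4k^2$.

Expand (2) as $L=L_{\le s}+L_{>s}$, according to the number of factors $\zeta_u$. As a function of $t_i$, $L_{\le s}$ lies in $\mathcal V_a$. Products of different sets of the $\zeta_u$ are orthogonal under $\mathbb E_i$. The part of degree $j$ therefore has expected squared norm at most $(CN'/k^2)^j$, for an absolute constant $C$. Since $s\ge5/\gamma$,
$$\mathbb E_i\|L_{\le s}\|^2\le2,\qquad\mathbb E_i\|L_{>s}\|^2\le\lambda^2.$$
We have $|\langle L,\varphi_a\rangle|\le3\lambda\|L_{\le s}\|+\sqrt2\|L_{>s}\|$, so $\mathbb E_i\langle L,\varphi_a\rangle^2\le(6\lambda)^2$.

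The number $S_{-i}$ and the functions $L$ and $\varphi_a$ are determined by $(\sigma,t_{-i})$. By the Cauchy–Schwarz inequality,
$$\mathbb E[S_{-i}\,\varphi_a(t_i)]=\mathbb E_i[S_{-i}\langle L,\varphi_a\rangle]\le12k\lambda\le12.$$
Summing over $i$ yields $\mathbb ES^2\le15k=o(\theta^2)$. Thus $\Pr[y\text{ is unlisted and }S_2\ge\theta]=o(1)$. Together with Step 4, this proves the theorem. ∎

### A.6 Proof of Lemma 3

Drop the index $i$. Since $V$ takes finitely many values, the minimax theorem shows that the smallest achievable error equals
$$\max_{\|w\|_1\le1}\Big(\mathbb E[w\cdot V_x]-\mathbb E[w\cdot V]-(e^\varepsilon-1)\,\mathbb E|w\cdot V|\Big).$$
By homogeneity, it suffices to consider $\|w\|_1=1$. Sample $T$ coordinates independently with probabilities $|w_j|$. Let $\hat w$ be the average of the corresponding unit vectors, each signed as in $w$. Then $\mathbb E\hat w=w$, and $\mathbb E|(\hat w-w)\cdot v|\le1/\sqrt T$ for every binary vector $v$.

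For fixed $\hat w$, the statistic $G_x=\hat w\cdot V_x\in[-1,1]$ is computable with $T$ queries. Let $G=G_{x^\circ}$. Integrating the DP inequality over thresholds gives, for the positive and negative parts,
$$\mathbb EG_x^+\le e^\varepsilon\,\mathbb EG^++\delta,\qquad\mathbb EG_x^-\ge e^{-\varepsilon}\,\mathbb EG^--\delta.$$
Hence $\mathbb EG_x-\mathbb EG\le(e^\varepsilon-1)\mathbb E|G|+2\delta$. Averaging over $\hat w$ and using $e^\varepsilon-1\le2$ bounds the maximum by $2/\sqrt T+2\delta$. ∎

### A.7 Proof of Theorem 4

For $\mathbf x,\mathbf x'\in X^n$, let $u_i=(x_1,\dots,x_{i-1},x'_{i+1},\dots,x'_n)$. For $A\in\mathcal A$, define the query
$$\psi_{\mathbf x,\mathbf x',A}(x)=\frac1n\sum_{i=1}^n\Big(\Pr[F_i(x,u_i)\in A]-\Pr[F_i(x^\circ,u_i)\in A]\Big).$$
Replacing $Q$ by $P$ one position at a time gives, for all $P$ and $Q$,
$$F(P)(A)-F(Q)(A)=n\,\mathbb E_{\mathbf x\sim P^n,\,\mathbf x'\sim Q^n}\big[\psi_{\mathbf x,\mathbf x',A}(P)-\psi_{\mathbf x,\mathbf x',A}(Q)\big].\tag{4}$$

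For each query, a report $(i,V,\sigma)$ yields the estimate $(e^\varepsilon+1)\,\sigma V(u_i,A)\in[-4,4]$. By Lemma 3, its mean is within $2/\sqrt T+2\delta\le\beta/(4n)$ of $\psi_{\mathbf x,\mathbf x',A}(P)$.

There are $d^{2n}|\mathcal A|$ queries. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all averaged estimates are within $\beta/(4n)$ of their means.

The collector outputs any $Q$ whose query values are all within $\beta/(2n)$ of the estimates, and an arbitrary distribution if none exists. On the event above, $P$ qualifies. The query values of the chosen $Q$ are then within $\beta/n$ of those of $P$, and (4) completes the proof. ∎

### A.8 Proof of Theorem 5

**A small net.** Let $M=\lceil(4n/\beta)^2\rceil$, and let $\tilde P$ be the empirical distribution of $M$ samples from $P$. By a hybrid argument and convexity,
$$\mathbb E\,\mathrm{TV}(F(\tilde P),F(P))\le\sum_{i=1}^n\mathbb E\,\mathrm{TV}\big(F_i(\tilde P,u),F_i(P,u)\big),$$
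where $u$ consists of $i-1$ draws from $\tilde P$ and $n-i$ draws from $P$.

Condition on $u$ and on the at most $n$ sample positions used to draw it. The other samples remain i.i.d. from $P$. Let $\mu_x$ be the law of $F_i(x,u)$, and let $\mu=\mu_{x^\circ}$. Clipping $\mu_x$ between $e^{-\varepsilon}\mu$ and $e^\varepsilon\mu$ gives
$$\mu_x=(1+h_x)\mu+\mu'_x,\qquad|h_x|\le2,\qquad\|\mu'_x\|_1\le2\delta.$$

Consider the expected $L_1$ distance between $F_i(\tilde P,u)$ and $F_i(P,u)$. The used samples contribute at most $2n/M$. The terms $h_x\mu$ of the unused samples contribute at most $2/\sqrt M$, by a pointwise variance bound. The remainders contribute at most $4\delta$. Thus
$$\mathbb E\,\mathrm{TV}(F(\tilde P),F(P))\le n^2/M+n/\sqrt M+2n\delta\le\beta.$$
Every $F(P)$ is therefore within $\beta$ of one of at most $d^M$ fixed laws.

**Simulation.** For each pair of these laws, put into $\mathcal A$ an event that attains their total variation distance. Then $|\mathcal A|\le d^{2M}$, so Theorem 4 uses $O(n^4\beta^{-4}\log d)$ users.

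Suppose its guarantee holds. Let $\mu_1$ and $\mu_2$ be laws in the net within $\beta$ of $F(P)$ and $F(Q)$, and let $A$ be their event. Then
$$\mathrm{TV}(F(P),F(Q))\le2\beta+|\mu_1(A)-\mu_2(A)|\le5\beta.$$
The collector outputs a sample from $F(Q)$. Adding the failure probability gives $6\beta$. ∎

### A.9 Proof of Theorem 6

Consider each database $\mathbf x$ for which some ball of radius $\rho$ contains $F(\mathbf x)$ with probability above $1/2$. Fix the center $c_{\mathbf x}$ of one such ball, and put the ball of radius $3\rho$ around $c_{\mathbf x}$ into $\mathcal A$. Since $|\mathcal A|\le d^n$, Theorem 4 uses $O(n^3\log d)$ users.

For $P$ in the task, averaging gives a database $\mathbf x$ with $\Pr[F(\mathbf x)\in A_P]\ge0.9$. The ball $A_P$ then meets the ball of radius $\rho$ around $c_{\mathbf x}$, so $c_{\mathbf x}$ is within $2\rho$ of $\vartheta(P)$. The corresponding member of $\mathcal A$ contains $A_P$ and lies within $5\rho$ of $\vartheta(P)$. A sample from $F(Q)$ falls in it with probability at least $0.95\cdot0.85>0.8$. ∎

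### A.10 Proof of Theorem 7

The notation in this proof is independent of Section 4. Set
$$b=\lfloor\varepsilon n/40\rfloor,\quad k=\lfloor b^2/(2H)\rfloor,\quad m=Tnk,\quad K=\lfloor d^{b/8}\rfloor.$$
For small enough $c_0$, we have $50n\le k\le n^2$. Hence $m\le Tn^3$ and $(km)^2\le d$.

**Task.** Choose independent uniform $k$-subsets $C_1,\dots,C_K$ of $X$. Let $P_v$ be uniform on $C_v$, and let $U$ be uniform on $X$. The task is to identify $v$. With probability $1-o(1)$, the sets have three properties:

- (C1) Any two of them share fewer than $b$ items.
- (C2) Every $\Omega\subseteq X$ with $|\Omega|\le m$ shares $b$ or more items with at most $|\Omega|$ of them.
- (C3) Every $g:X\to[-1,1]$ satisfies $\frac1K\sum_v(g(P_v)-g(U))^2\le2/k$.

Indeed, a fixed $\Omega$ of size at most $m$ shares $b$ or more items with $C_v$ with probability at most $(km/d)^b\le d^{-b/2}$. So (C1) fails with probability at most $K^2d^{-b/2}$, and (C2) with probability at most $\sum_{j\ge1}(dKd^{-b/2})^j$. Both bounds are $o(1)$.

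For (C3), convexity reduces the claim to the $2^d$ sign functions. For each of them, the $K$ terms are independent, lie in $[0,4]$, and have mean at most $1/k$. The failure probability is at most $2^de^{-K/(8k^2)}=o(1)$. Fix sets with all three properties.

**Algorithm.** The TEE holds persistent independent Laplace variables $G_z$ of scale $2/\varepsilon$, one for each $z\in X$. On a database with histogram $h$, it outputs the least $v$ that meets both conditions below, or $\bot$ if there is none:

1. The database contains more than $b$ distinct items of $C_v$.
2. $\sum_{z\in C_v}\mathrm{sgn}(h_z+G_z)\ge4b+2$.

**Accuracy.** On samples from $P_v$, no other index meets the first condition, by (C1). The expected number of colliding pairs is at most $n^2/(2k)\le n/100$. So with probability at least $0.98$, there are at least $n/2$ distinct items.

Each of these contributes mean at least $1-e^{-\varepsilon/2}\ge\varepsilon/3$ to the sum in the second condition, and the other items contribute mean zero. The sum thus has mean at least $\varepsilon n/6\ge5b+2$. By Hoeffding's inequality, it falls below $4b+2$ with probability at most $e^{-b^2/(2k)}\le e^{-H}=o(1)$.

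**Privacy.** Fix the victim $i$. Let $F'$ be the same algorithm, except that the first condition counts only the inputs $u$ of the other users. The function $F'_i(x,\cdot)$ is determined by $G+e_x$, so it provides $(\varepsilon,0)$-LDP.

The answers of $F$ and $F'$ can differ only if some $C_v$ shares exactly $b$ items with $u$ and meets the second condition. At most $b+1$ signs in $C_v$ are then affected by the data, so
$$\sum_{z\in C_v}\mathrm{sgn}(G_z)\ge2b.\tag{5}$$

Run the adversary against $F'$. On each query $u$, reveal one at a time the unseen values $G_z$ in all sets that share at least $b$ items with $u$. The revealed values determine both answers. By (C2), at most $Tnk=m$ values are revealed in total.

Call $v$ *active* once $b$ values in $C_v$ have been revealed. By (C2) again, at most $m$ indices ever become active. Given the past, each newly revealed sign is uniform. For a fully revealed set to satisfy (5), its $k-b$ signs revealed after activation must sum to at least $b$. Conditional on activation, this has probability at most $e^{-b^2/(2k)}\le e^{-H}$.

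Summing over $v$, the two executions differ with probability at most $me^{-H}\le\delta/4$. Hence $F$ provides $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP under $T$ replays, and $1+e^\varepsilon\le4$.

**Local protocols.** Let $v$ be uniform, and fix the public coins. For a randomizer $\mathcal R$, write the density of $\mathcal R(x)$ relative to $\mathcal R(U)$ at the output $o$ as $1+g_o(x)$. Then $|g_o|\le2$ and $g_o(U)=0$. Bounding KL divergence by $\chi^2$ divergence and applying (C3), the mutual information between $v$ and one report is at most
$$\mathbb E_{o\sim\mathcal R(U)}\,\mathbb E_v\,g_o(P_v)^2\le8/k.$$
The reports are independent given $v$, so $N$ reports carry information at most $8N/k$. Fano's inequality now gives $N=\Omega(k\log K)=\Omega(n^3\log d/H)$. ∎
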